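# Grid Coresets: Tight Size Bounds for Relational Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rk-means algorithm clusters relational data by quantizing each attribute separately and keeping one weighted point per occupied cell of the resulting grid. We determine how small such a *grid coreset* can be when the grid is chosen with full knowledge of the data and each cell is represented by its centroid. For a $\rho$-approximation to $k$-means on $n$ rows, the worst-case number of occupied cells is
$$\Theta\Big(n\cdot\min\Big\{1,\frac{k}{\rho\log^2 n}\Big\}\Big)$$
whenever $2\le\rho\le k$ and $k^3\le n\le e^{ck}$, for an absolute constant $c>0$. For constant $\rho$, grids therefore guarantee essentially no compression until $n$ is exponential in $\sqrt k$. We also construct acyclic joins of polynomial-size relations on which every accurate grid coreset has $2^{\Omega(k)}$ points. With the cell representatives used by Rk-means itself, even two clusters can force all but $O(\rho)$ rows to be kept.

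## 1. Introduction

A join of small relations can produce a very large data matrix. Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich [1] introduced Rk-means to cluster such a matrix without constructing it. Their implementation clusters each attribute into $\kappa$ values, forms the product grid, and runs weighted $k$-means on the grid points. With $\kappa=k$ and exact solvers, this is a 9-approximation.

The method is useful when the grid coreset is small. With $d$ attributes it can have $\kappa^d$ points, and [1] reduces this number by discarding empty cells, exploiting functional dependencies, and lowering $\kappa$. The outcome varies with the data. On their Retailer dataset, 84 million rows give 1.43 million coreset points at $\kappa=5$, but 73.75 million at $\kappa=50$.

One might hope that a better grid would always be small. It could ignore most attributes, use a different resolution on each of the others, and place its boundaries away from the clusters. It could even group values that do not form an interval.

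This paper determines what all such improvements can achieve. Let $s(n,k,\rho)$ be the number of occupied cells that the best grid needs, on the worst matrix with $n$ rows, for $k$-means on the cell centroids to give a $\rho$-approximation. Our main result, Theorem 4.7, is
$$s(n,k,\rho)=\Theta\Big(n\cdot\min\Big\{1,\frac{k}{\rho\log^2 n}\Big\}\Big)\qquad(2\le\rho\le k,\quad k^3\le n\le e^{ck}).\tag{1}$$
The implied constants are absolute. The lower bound uses fewer than $k$ attributes, and the upper bound holds in every dimension.

The following example explains the threshold $\log n\approx\sqrt k$. Suppose that each of about $k$ attributes is the only one distinguishing some pair of clusters, and that the two clusters are at distance $D$. Give every cluster unit noise in all other attributes. If $D$ is a large multiple of $\sqrt k$, an accurate grid must cut almost every attribute. But a cut extends through the whole space, and we can arrange that it passes through about a $1/D$ fraction of the other clusters wherever it is placed. A typical cluster is then cut about $\sqrt k$ times, and it breaks into $2^{\Omega(\sqrt k)}$ pieces.

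We obtain three further lower bounds. First, for $k^3\le n\le\exp(c\sqrt{k/\rho})$, every accurate grid can be forced to have $0.99n$ cells (Theorem 3.4). Second, for constant $\rho$ there is an acyclic join with $O(k^3)$ input tuples on which every accurate grid has $2^{\Omega(k)}$ cells (Theorem 5.1). Hence no choice of attribute quantizers makes the method run in polynomial time. Finally, the use of cell centroids in (1) is essential. With products of one-dimensional centroids, as in Rk-means, $n-O(\rho)$ points can be necessary already for $k=2$ (Theorem 5.2).

## 2. Background and related work

### 2.1. Background on grids and coresets

A data matrix $X$ is a list of $n\ge2$ rows in $\mathbb R^d$. For $C\subseteq\mathbb R^d$, let
$$L(X,C)=\sum_{x\in X}\operatorname{dist}(x,C)^2,$$
with the terms weighted when $X$ is a weighted set. Let $\mathrm{OPT}$ be the minimum of $L(X,C)$ over $|C|\le k$. Throughout, $k\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\ell=\ln n$.

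A *grid* $q$ consists of arbitrary maps $q_1,\dots,q_d$ from $\mathbb R$ to sets of labels. Two rows lie in the same *cell* if their labels agree in every attribute. The *size* $|q|$ is the number of nonempty cells. A coreset of $q$ has one point per nonempty cell, weighted by the number of rows in that cell. We consider two choices of this point.

- In the *centroid coreset*, it is the mean of the rows in the cell.
- In the *product coreset*, its $j$th coordinate is the mean of $x_j$ over all rows that share the cell's $j$th label.

Rk-means, with one numerical attribute per subspace and an exact one-dimensional solver, constructs a product coreset.

**Definition 2.1.** A coreset $G$ is *$\rho$-accurate* if every optimal weighted $k$-means solution $C$ for $G$ satisfies $L(X,C)\le\rho\,\mathrm{OPT}$. It is *$\rho$-admissible* if
$$L(X,\operatorname{conv}G)\le\rho\,\mathrm{OPT}.$$
The number $s(n,k,\rho)$ is the least $s$ such that every matrix with $n$ rows has a grid of size at most $s$ whose centroid coreset is $\rho$-accurate.

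Accuracy implies admissibility, because projecting centers onto $\operatorname{conv}G$ does not increase their cost on $G$. Our lower bounds assume only admissibility. They therefore apply to every procedure that returns weighted averages of coreset points, however many centers it returns. They also apply whenever the rows can be transported to $G$ at squared cost at most $\rho\,\mathrm{OPT}$, which is the property used in the analysis of [1].

### 2.2. Coresets for relational clustering

Products of local centers were used before Rk-means by Ding, Liu, Huang and Li [2], for data whose attributes are distributed among machines. Their lower bound concerns communication. The lower bound in [1] concerns how $\kappa$ must grow in that particular algorithm.

Moseley, Pruhs, Samadian and Wang [3] pointed out the dependence of Rk-means on $k^d$. They used sampling to obtain a polynomial-time constant approximation on acyclic joins. Further relational coresets appear in [4, 5, 6]. These works replace the construction of [1]. To our knowledge, the size of the best attribute-wise grid has not been determined before.

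Lower bounds for unrestricted coresets [7, 8] are polynomial in $k$ and the inverse error, as unrestricted coresets of polynomial size exist. The much larger bounds here come from the product structure.

### 2.3. Other related work

Cohen, Elder, Musco, Musco and Persu [9, Theorem 15] show that $O(k/\varepsilon^2)$ rescaled attributes preserve the cost of every partition into $k$ clusters, up to a factor $1\pm\varepsilon$ and a fixed nonnegative offset. Using the grid of [1] on these attributes gives $s(n,k,10)\le k^{O(k)}$. This improves on the trivial bound $n$ only when $\log n=\Omega(k\log k)$. It also shows that (1) needs some upper limit on $n$.

Explainable clustering [10, 11] uses trees of axis-parallel cuts, often chosen at random. A cut in a tree acts inside one node, so the fragmentation described in the introduction does not arise there.

The closest precedent for our upper bound is the work of Herold, Nanongkai, Spoerhase, Varma and Wu [12]. They find an approximate nearest center from $O(k\log k)$ coordinates, sampled according to normalized differences of centers. We also derive our sampling rates from such differences. However, we observe only threshold comparisons, we must count occupied cells, and a tight bound leaves no room for a factor $\log k$.

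Two known ideas help remove that factor. Lemma 4.2 applies recursively the greedy density nets used by Chan, Dinitz and Gupta [13]. Lemma 4.3 uses the stopping-time argument of Hoffmann-Jørgensen [14].

## 3. Data matrices that force large grids

We begin with a structure that forces a grid to cut many attributes.

Let $m,N,D$ be positive integers. A *twinned matrix* has $n$ rows in $[0,D]^m\times\mathbb R^m$. It consists of $m$ groups of $N$ pairs of rows each, and possibly some additional zero rows. In group $i$, the last $m$ coordinates of every row equal $nD\,e_i$, where $e_i$ is the $i$th standard basis vector. The two rows of a pair in group $i$ agree except in attribute $i$, where one has value $0$ and the other has value $D$.

For a grid $q$, put
$$J(q)=\{j\in[m]:q_j(0)\ne q_j(D)\}.$$

**Lemma 3.1.** *If $G$ is the centroid or product coreset of a grid $q$ on a twinned matrix, then*
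$$L(X,\operatorname{conv}G)\ge(m-|J(q)|)\,ND^2/4.$$

*Proof.* Fix $i\in[m]\setminus J(q)$. For $g\in G$, the coordinate $g_{m+i}$ is an average of at most $n$ numbers from $\{0,nD\}$. So either $g_{m+i}=nD$ or $g_{m+i}\le nD-D$.

In the first case, the cell of $g$ contains only rows of group $i$. It is a union of pairs, since $i\notin J(q)$. Hence all points of the first kind have the same $i$th coordinate $y\in[0,D]$. This is $D/2$ for the centroid coreset, and the mean associated with the label $q_i(0)$ for the product coreset. If there are no points of the first kind, set $y=0$.

Write $z\in\operatorname{conv}G$ as a convex combination with total weight $\lambda$ on points of the second kind. Then
$$|z_i-y|\le\lambda D\le nD-z_{m+i}.$$
Every row $x$ of group $i$ therefore satisfies
$$\|x-z\|^2\ge(x_i-z_i)^2+(z_i-y)^2\ge(x_i-y)^2/2.$$
Each pair of group $i$ thus contributes at least $(y^2+(D-y)^2)/2\ge D^2/4$. ∎

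**The construction.** Let $n\ge k^3$, $\rho\ge1$ and $0<\delta\le1/4$. Set
$$m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad N=\Big\lfloor\frac n{2m}\Big\rfloor,\qquad D=\Big\lfloor\frac{\delta m}{16\ell}\Big\rfloor,$$
$$f=\min\Big\{1,\frac{\delta D^2}{8\rho m}\Big\},\qquad M=\lfloor fN\rfloor.$$
We assume $D\ge1$, which implies $m\ge4$ and $2(D+1)<n$.

We will choose *offsets* $t_{ij}\in\{0,\dots,D-1\}$ for distinct $i,j\in[m]$. Each pair also receives a *noise vector* $\zeta\in\{0,1\}^m$. For a pair in group $i$, attribute $j\in[m]\setminus\{i\}$ has value $t_{ij}+\zeta_j$. In each group, $M$ pairs are designated *noisy*, and the others have $\zeta=0$. The remaining $n-2mN$ rows are zero. This defines a twinned matrix.

Use as centers the origin and, for each group, the two points corresponding to $\zeta=0$. These $2m+1\le k$ centers show that $\mathrm{OPT}\le2m^2M$. For a $\rho$-admissible coreset, Lemma 3.1 now gives
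$$(m-|J(q)|)\,ND^2/4\le2\rho m^2M\le\delta mND^2/4,$$
and so
$$|J(q)|\ge(1-\delta)m.\tag{2}$$

**Choosing the offsets and the noise.** The grid is chosen after the data, so the construction must work for all placements of the cuts at once. Given $J\subseteq[m]$ and $\tau\in\{0,\dots,D-1\}^J$, say that $j\in J\setminus\{i\}$ *hits* group $i$ if $t_{ij}=\tau_j$.

**Lemma 3.2.** *The offsets can be chosen so that, for every $J$ with $|J|\ge(1-\delta)m$ and every $\tau$, all but at most $\delta m$ groups are hit by at least $4\ell/\delta$ attributes.*

*Proof.* Choose the offsets independently and uniformly, and fix $(J,\tau)$. Since $|J\setminus\{i\}|\ge m/2$, the number of hits on group $i$ is binomial with mean at least $m/(2D)\ge8\ell/\delta$. By the Chernoff bound, it is below $4\ell/\delta$ with probability at most $e^{-\ell/\delta}=n^{-1/\delta}$.

These events are independent across groups. More than $\delta m$ of them occur with probability at most $2^mn^{-m}$. There are at most $(D+1)^m$ choices of $(J,\tau)$, so the total failure probability is at most $(2(D+1)/n)^m<1$. ∎

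**Proposition 3.3.** *With these offsets, the noise vectors of the noisy pairs can be chosen so that every grid satisfying (2) has*
$$|q|\ge2(1-2\delta)mM-2m(D+1).\tag{3}$$

*Proof.* Given $q$, define $\chi_j:\{0,\dots,D\}\to\{0,1\}$ for $j\in[m]$ by setting $\chi_j(v)=1$ exactly when $q_j(v)\ne q_j(0)$. The *pattern* of a row $x$ is $(\chi_j(x_j))_{j\in[m]}$. Rows with different patterns lie in different cells, so it suffices to count patterns. Put $R=m(D+1)$. There are at most $2^R$ possible systems $\chi$, and $\chi$ determines $J=J(q)$.

Fix a system with $|J|\ge(1-\delta)m$. For $j\in J$, let $\tau_j$ be the least integer with $\chi_j(\tau_j)\ne\chi_j(\tau_j+1)$. Call group $i$ *good* if $i\in J$ and the group has at least $4\ell/\delta$ hits. By Lemma 3.2, at least $(1-2\delta)m$ groups are good.

Choose the noise vectors of the noisy pairs independently and uniformly. Reveal those in good groups one at a time. Call a pair a *repeat* if one of its rows has the pattern of a row revealed earlier. On the attributes that hit its group, both rows of the pair have the same pattern, and this pattern is uniformly random. Conditionally on the past, the probability of a repeat is therefore at most $n2^{-4\ell/\delta}\le n^{-2}$.

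The probability of at least $R$ repeats is at most $n^Rn^{-2R}=n^{-R}$. Since $2^Rn^{-R}<1$, some choice of noise gives fewer than $R$ repeats for every system under consideration.

The two rows of a pair in a good group $i$ have different patterns, because $i\in J$. So each pair that is not a repeat contributes two new patterns. This proves (3). ∎

The lower bound follows by choosing $\delta$.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following hold for $1\le\rho\le k$ and $k^3\le n\le e^{ck}$.*

*(a) There is a matrix with $n$ rows and fewer than $k$ attributes on which every grid with a $\rho$-admissible centroid or product coreset has size at least*
$$c\,n\min\{1,k/(\rho\ell^2)\}.$$

*(b) If also $n\le\exp(c\sqrt{k/\rho})$, there is such a matrix with the bound $0.99n$.*

*Proof.* We have $3\ln k\le\ell\le ck$. For fixed $\delta$, taking $c$ small therefore makes $k$ and $D$ exceed any prescribed constant, and gives $D\ge\delta k/(64\ell)$. In particular,
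$$f=\Omega_\delta\big(\min\{1,k/(\rho\ell^2)\}\big).$$

(a) Take $\delta=1/4$. Since $N\ge k^2$ and $\rho m\le k^2/2$, we have $fN\ge\min\{k^2,D^2/16\}\ge4(D+1)$. Thus $M\ge4(D+1)$, and (3) is at least $mM/2=\Omega(fn)$.

(b) Take $\delta=1/400$. Now $D^2\ge\delta^2\rho k/(64c)^2$, so $f=1$ when $c$ is small. Then (3) is at least $0.995n-k^2$, which is at least $0.99n$ for $k\ge200$. ∎

Repeated rows are not essential. One more attribute, taking a different tiny value on each pair and on each zero row, makes all rows distinct. Lemma 3.1 is unaffected. The bound $\mathrm{OPT}\le2m^2M$ also survives, since a noisy row previously cost at most $m-1$.

## 4. Matching the bound with Poisson cuts

We now construct a grid from a set $C$ of at most $k$ centers. On each attribute we place cuts according to a homogeneous Poisson process, and we label a value by the interval between cuts that contains it. We will show that the cell of a row determines a nearly closest center. The following standard observation explains why this suffices.

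**Lemma 4.1.** *Suppose that $\varphi:X\to C$ is constant on each cell and that $\sum_x\|x-\varphi(x)\|^2\le\rho\,\mathrm{OPT}$. Then every $\gamma$-approximate solution $C'$ for the centroid coreset $G$ satisfies $L(X,C')\le\gamma\rho\,\mathrm{OPT}$.*

*Proof.* Let $g(x)$ be the centroid of the cell of $x$, and let $\Delta=\sum_x\|x-g(x)\|^2$. Every map $\psi$ that is constant on cells satisfies
$$\sum_x\|x-\psi(x)\|^2=\Delta+\sum_x\|g(x)-\psi(x)\|^2.$$
Apply this to the map sending $x$ to the point of $C'$ nearest $g(x)$, and then to $\varphi$. Since $\gamma\ge1$,
$$L(X,C')\le\Delta+L(G,C')\le\Delta+\gamma\sum_x\|g(x)-\varphi(x)\|^2\le\gamma\sum_x\|x-\varphi(x)\|^2.\qquad∎$$

### 4.1. Choosing the rates

The size of the grid will be governed by the sum of the squared rates. To make this sum linear in $k$, we control all differences of centers by a family of vectors of total weight $O(k)$. For a finite family $U$ of vectors, define the seminorm
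$$\|y\|_U=\max_{u\in U}|\langle u,y\rangle|,$$
taken to be zero if $U$ is empty.

**Lemma 4.2.** *Let $B=2\cdot10^4$. For every finite $C\subset\mathbb R^d$ there is a finite family $U$ of vectors of norm at least $1$ such that $\sum_{u\in U}\|u\|^4\le2B|C|$ and*
$$|\langle c-c',y\rangle|\le8\,\|c-c'\|\,\|y\|_U\qquad(c,c'\in C,\ y\in\mathbb R^d).\tag{4}$$

*Proof.* We use induction on $|C|$. If $|C|\le B$, take all normalized differences of distinct points.

Otherwise, let $\Gamma(c)$ consist of the $B$ points of $C$ nearest to $c$, including $c$. Let $r(c)$ be their largest distance from $c$. Scan $C$ in nondecreasing order of $r$, and select $c$ if $\Gamma(c)$ is disjoint from the sets of all points selected earlier. The selected set $C'$ has $|C'|\le|C|/B$.

If $c$ is selected, put $p(c)=c$. If not, let $p(c)$ be an earlier selected point whose set meets $\Gamma(c)$. In both cases $\|c-p(c)\|\le2r(c)$.

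Let $U'$ be the family for $C'$. Let $U$ consist of the vectors $10u$ for $u\in U'$, together with the unit vectors from each $c$ toward each point of $(\Gamma(c)\cup\{p(c)\})\setminus\{c\}$. Then
$$\sum_{u\in U}\|u\|^4\le10^4\cdot2B\cdot\frac{|C|}{B}+B|C|=2B|C|.$$

If $c'\in\Gamma(c)$ or $c\in\Gamma(c')$, then (4) is immediate. Otherwise $r(c)$ and $r(c')$ are at most $\|c-c'\|$, so $\|p(c)-p(c')\|\le5\|c-c'\|$. Split $c-c'$ along the path $c,p(c),p(c'),c'$. Using $\|y\|_{U'}\le\|y\|_U/10$, we obtain
$$|\langle c-c',y\rangle|\le\Big(2+\frac{8\cdot5}{10}+2\Big)\|c-c'\|\,\|y\|_U.\qquad∎$$

Fix this family for our centers, and define $a_j\ge0$ by
$$a_j^2=\sum_{u\in U}\|u\|^2u_j^2.$$
Then
$$|u_j|\le a_j\quad\text{for all }u\in U,\qquad\qquad\sum_ja_j^2\le2Bk.\tag{5}$$
The rate on attribute $j$ will be proportional to $a_j$. Attributes with $a_j=0$ receive no cuts and do not affect $\|\cdot\|_U$. We omit them from the sums below. Almost surely no cut coincides with a coordinate of a row or a center.

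### 4.2. Approximation analysis

A *layer at scale $h>0$* consists of independent Poisson processes of rate $a_j/h$, one for each attribute. Given a layer, a row $x$ and a current guess $b\in C$, let $Z_j$ count the cuts between $b_j$ and $x_j$. Set
$$y_j=b_j+\operatorname{sign}(x_j-b_j)\,\frac h{a_j}\,Z_j,$$
with $y_j=b_j$ when $a_j=0$. The *updated guess* $b'$ is the center nearest to $y$, with ties broken in a fixed order. It depends on $x$ only through the cell of $x$.

**Lemma 4.3.** *There is an absolute constant $K\ge1$ such that, for fixed $x$ and $b$,*
$$\mathbb E\big(\|x-b'\|-\operatorname{dist}(x,C)\big)^2\le K\big(h^2+h\|x-b\|\big).$$

*Proof.* Put $v=x-b$ and $\xi=y-x$, and let $c$ be a center nearest to $x$. Expanding $\|y-b'\|^2\le\|y-c\|^2$ and using (4) gives
$$\|x-b'\|^2-\|x-c\|^2\le2\langle\xi,b'-c\rangle\le16\big(\|x-b'\|+\|x-c\|\big)\|\xi\|_U.$$
Hence $0\le\|x-b'\|-\|x-c\|\le16\|\xi\|_U$. It remains to bound $\mathbb E\|\xi\|_U^2$.

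The $Z_j$ are independent Poisson variables with means $a_j|v_j|/h$. For $u\in U$, the variable
$$S_u=\langle u,\xi\rangle=\sum_j\operatorname{sign}(v_j)\frac{hu_j}{a_j}\,(Z_j-\mathbb EZ_j)$$
has mean zero and variance $\sigma_u^2=h\sum_ju_j^2|v_j|/a_j$. By Cauchy–Schwarz and the definition of $a_j$,
$$\sum_u\sigma_u^4\le h^2\sum_u\|u\|^2\sum_j\frac{u_j^2v_j^2}{a_j^2}\le h^2\|v\|^2.\tag{6}$$

We claim that
$$\Pr(|S_u|>3t)\le\sigma_u^4/t^4\qquad(t\ge h).\tag{7}$$
Realize each $Z_j$ as the value at time $1$ of a Poisson process. Then $S_u$ is the value at time $1$ of a martingale with stationary independent increments. By (5), its jumps have size at most $h$.

Stop the martingale when its absolute value first exceeds $t$. By Doob's inequality, this happens by time $1$ with probability at most $\sigma_u^2/t^2$. The stopped value has absolute value at most $t+h\le2t$. For $|S_u|>3t$ to hold, the remaining increment must exceed $t$ in absolute value. By the strong Markov property and Chebyshev's inequality, this has conditional probability at most $\sigma_u^2/t^2$. This proves (7).

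Together, (6) and (7) give $\Pr(\|\xi\|_U>3t)\le h^2\|v\|^2/t^4$ for $t\ge h$. With $t_0^2=h^2+h\|v\|$,
$$\tfrac19\,\mathbb E\|\xi\|_U^2\le t_0^2+\int_{t_0}^\infty\frac{2h^2\|v\|^2}{t^3}\,dt\le h^2+2h\|v\|.$$
So $K=18\cdot16^2$ suffices. ∎

The error of one update depends on the previous guess. We remove this dependence by passing from coarse layers to fine ones, which only doubles the rates.

**Proposition 4.4.** *Place independent Poisson cuts at rates $\lambda_j=2a_j/h$. There is a random map $\varphi:X\to C$, constant on the cells of the resulting grid, such that every row satisfies*
$$\mathbb E\big(\|x-\varphi(x)\|-\operatorname{dist}(x,C)\big)^2\le6K^2\big(h^2+h\operatorname{dist}(x,C)\big).$$

*Proof.* Generate the cuts as the union of independent layers at scales $h_t=2^th$, for $t=0,1,\dots$. Fix any $b\in C$, and choose $T$ with $h_T\ge\max_{x\in X}\|x-b\|$.

For each row start from $b_T=b$. For $t=T-1,\dots,0$, obtain $b_t$ by updating $b_{t+1}$ with layer $t$. Put $\varphi(x)=b_0$. Rows in the same cell receive the same sequence of guesses.

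Fix $x$, and write
$$r=\operatorname{dist}(x,C),\qquad E_t=\mathbb E(\|x-b_t\|-r)^2,\qquad g_t=h_t^2+h_tr.$$
Layer $t$ is independent of $b_{t+1}$. Lemma 4.3 and the inequality $\alpha\beta\le2\alpha^2+\beta^2/8$ give
$$E_t\le Kg_t+Kh_t\sqrt{E_{t+1}}\le3K^2g_t+E_{t+1}/8.$$
We have $E_T\le g_T$ and $g_{t+1}\le4g_t$. Downward induction yields $E_t\le6K^2g_t$ for all $t\le T$. ∎

### 4.3. Size analysis

A row with small cost is separated from its center mostly by cuts that lie close to that center. Such cuts can form only a limited number of cells. The next proposition quantifies this, independently of the dimension.

**Proposition 4.5.** *Place independent Poisson cuts at arbitrary rates $\lambda_j$, and put $\Lambda^2=\sum_j\lambda_j^2$. For every $\beta>0$,*
$$\mathbb E|q|\le ke^{3\beta}+\frac{\Lambda^2L(X,C)}{2\beta^2}.$$

*Proof.* We may assume $\Lambda>0$ and ignore attributes of rate zero. Put $s_j=\beta\lambda_j/\Lambda^2$. Relative to a center $c$, give a cut at position $\theta$ on attribute $j$ the weight $\omega=|\theta-c_j|/s_j$.

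Assign each row $x$ to a nearest center $c$, and let $W(x)$ be the total weight of the cuts separating $x$ from $c$. Then
$$\mathbb EW(x)=\sum_j\frac{\lambda_j(x_j-c_j)^2}{2s_j}\le\frac{\Lambda^2\|x-c\|^2}{2\beta}.$$
By Markov's inequality, the expected number of rows with $W(x)>\beta$ is at most $\Lambda^2L(X,C)/(2\beta^2)$. Count one cell for each such row.

The cell of any other row is determined by its center $c$ and the set of cuts separating it from $c$. This set has weight at most $\beta$. For a fixed center, the number of finite sets of cuts of weight at most $\beta$ is bounded by
$$\sum_{A\text{ finite}}e^{\beta-\omega(A)}=e^\beta\prod_{\text{cuts}}(1+e^{-\omega}).$$
A Poisson process with intensity measure $\mu$ satisfies $\mathbb E\prod(1+F)=\exp\int F\,d\mu$ for every integrable $F\ge0$. The expectation of the last display is therefore
$$e^\beta\exp\Big(\sum_j2\lambda_js_j\Big)=e^{3\beta}.$$
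Summing over the centers completes the proof. ∎

The two propositions combine to give the upper bound.

**Theorem 4.6.** *For every $\varepsilon>0$, every matrix with $n$ rows has a grid of intervals of size*
$$O\Big(kn^{1/3}+\max\{\varepsilon^{-1},\varepsilon^{-4}\}\,\frac{nk}{\ell^2}\Big)$$
*such that every $\gamma$-approximate solution for its centroid coreset is a $\gamma(1+\varepsilon)$-approximate solution for $X$.*

*Proof.* If $\mathrm{OPT}=0$, there are at most $k$ distinct rows, and we separate them all. Otherwise let $C$ be optimal, and apply Proposition 4.4 with
$$h=\eta\sqrt{\mathrm{OPT}/n},\qquad\eta=c_0\min\{\varepsilon^2,\sqrt\varepsilon\},$$
where $c_0>0$ is a small absolute constant. Since $\sum_x\operatorname{dist}(x,C)\le\sqrt{n\,\mathrm{OPT}}$,
$$\mathbb E\sum_x\big(\|x-\varphi(x)\|-\operatorname{dist}(x,C)\big)^2\le\nu\,\mathrm{OPT},\qquad\nu=6K^2(\eta^2+\eta).$$
By Cauchy–Schwarz, the nonnegative excess $\sum_x\|x-\varphi(x)\|^2-\mathrm{OPT}$ has expectation at most $(2\sqrt\nu+\nu)\mathrm{OPT}$. Now $2\sqrt\nu+\nu=O(\sqrt\eta+\eta^2)$, which is at most $\varepsilon/3$ when $c_0$ is small. So the excess is at most $\varepsilon\,\mathrm{OPT}$ with probability at least $2/3$.

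By (5), $\Lambda^2\le8Bk/h^2$. Proposition 4.5 with $\beta=\ell/9$ gives
$$\mathbb E|q|\le kn^{1/3}+\frac{324B\,nk}{\eta^2\ell^2}.$$
With probability at least $2/3$, the size is at most three times this bound. Some outcome satisfies both conditions, and Lemma 4.1 applies to it. ∎

The proof uses optimal centers because it concerns the best possible grid. Starting from any set $C$ of at most $k$ centers gives the same size bound, with $L(X,C)$ in place of $\mathrm{OPT}$ in the guarantee.

**Theorem 4.7.** *There is an absolute constant $c>0$ such that, for $2\le\rho\le k$ and $k^3\le n\le e^{ck}$,*
$$s(n,k,\rho)=\Theta\Big(n\cdot\min\Big\{1,\frac k{\rho\log^2n}\Big\}\Big).$$
*The same holds for each fixed $\rho\in(1,2)$, with constants depending on $\rho$.*

*Proof.* The lower bound is Theorem 3.4(a). For the upper bound, combine $s\le n$ with Theorem 4.6 for $\varepsilon=\rho-1$. The first term of that theorem is absorbed by the second, because $kn^{1/3}\le n^{2/3}=O(n/\ell^2)$ and $k/\rho\ge1$. ∎

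## 5. Consequences for relational data

### 5.1. Acyclic joins

The matrices of Section 3 contain random noise and need not be joins of small relations. A simpler twinned matrix is such a join, and it still forces exponential size.

**Theorem 5.1.** *For every $k\ge2$ and $\rho\ge1$, there is an acyclic join with $O(\rho k^3)$ input tuples and at most $k$ feature attributes on which every grid with a $\rho$-admissible centroid or product coreset has size at least $2^{\lfloor k/2\rfloor/2}$. All entries are integers with $O(k+\log\rho)$ bits.*

*Proof.* Put $m=\lfloor k/2\rfloor$, $H=\lceil16\rho m\rceil$ and $n=mH2^m$. For $j\in[m]$, the relation $R_j(i,w,b_j,x_j)$ has one tuple for each $(i,w,b_j)\in[m]\times[H]\times\{0,1\}$, with
$$x_j=\begin{cases}b_j&\text{if }j=i\text{ or }w=1,\\0&\text{otherwise.}\end{cases}$$
The relation $R_0(i,x_{m+1},\dots,x_{2m})$ has the tuples $(i,ne_i)$ for $i\in[m]$. The path $R_0,R_1,\dots,R_m$ is a join tree, so the natural join is acyclic. It has $n$ rows, and we take $x_1,\dots,x_{2m}$ as the features.

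Group the rows by $i$, and pair them by flipping $b_i$. The matrix is twinned, with $D=1$ and $N=H2^{m-1}$. The rows with $w\ne1$ take $2m$ distinct values, which we use as centers. Each of the other $m2^m$ rows costs at most $m$, so $\mathrm{OPT}\le m^22^m$.

Lemma 3.1 gives $m-|J(q)|\le8\rho m^2/H\le m/2$. The rows with $i=w=1$ take all values in $\{0,1\}^m$ on the first $m$ features. They occupy at least $2^{|J(q)|}\ge2^{m/2}$ cells. ∎

Thus any algorithm that lists the points of such a coreset takes time exponential in $k$ on some acyclic inputs of polynomial size. No complexity assumption is needed.

### 5.2. Product coresets

A cell centroid retains information about attributes that the grid never cuts. A product representative does not, and this rules out an analogue of Theorem 4.6.

**Theorem 5.2.** *Let $k=2$, $\rho\ge1$, and let $n$ be even. There is a binary matrix with $n$ rows and $O(\rho\log n)$ attributes on which every grid with a $\rho$-admissible product coreset has size at least $n-256\rho$.*

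*Proof.* Put $p=1/(64\rho)$, $d=\lceil8\ell/p\rceil$ and $R=\lceil4/p\rceil$. Start with $n/2$ all-zero rows and $n/2$ all-one rows, and flip each entry independently with probability $p$. With probability at least $1/2$, the number $F$ of flips is at most $2pnd$. Also $\mathrm{OPT}\le F$.

Fix a set $J$ of at least $d/2$ attributes, a set of $R$ rows, and an earlier row for each of them. Revealing the rows in order shows that all $R$ agree on $J$ with their chosen earlier rows with probability at most $(1-p)^{Rd/2}$. The union bound over all these choices is at most
$$2^dn^{2R}e^{-pRd/2}\le(2/e)^d<1/2,$$
since $pRd/4\ge\max\{d,2R\ell\}$. We may therefore fix a matrix with $F\le2pnd$ whose rows have more than $n-R$ distinct projections on every such $J$.

Suppose that $q_j(0)=q_j(1)$. Then all points in the convex hull of the product coreset have the same $j$th coordinate $y$. If $\bar x$ denotes the row $x$ before the flips, then
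$$(x_j-y)^2\ge\tfrac12(\bar x_j-y)^2-(x_j-\bar x_j)^2.$$
Summing over the rows, attribute $j$ costs at least $n/8$ minus its number of flips.

If there are $u$ such attributes, admissibility gives $un/8-F\le\rho F$. Hence $u\le32\rho pd=d/2$. The grid separates $0$ from $1$ in at least $d/2$ attributes, so $|q|\ge n-R+1\ge n-256\rho$. ∎

## 6. Conclusion

For $2\le\rho\le k$ and $k^3\le n\le e^{ck}$, the best compression factor that an attribute-wise grid can guarantee is $\Theta(1+\rho\log^2n/k)$. Poisson cuts with cell centroids attain it, and arbitrary data-dependent quantizers cannot improve it. Substantially better compression, when it occurs, reflects structure in the particular data, such as the functional dependencies studied in [1]. We have not optimized the constants, so the bounds are not numerical predictions for small $k$.

Two questions remain open. For fixed $\rho\ge10$ and unrestricted $n$, the worst-case size lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$, by Theorem 5.1 and Section 2.3. Also, the general framework of [1] allows several attributes to be quantized together. Our lower bounds extend to $k$ or more prescribed blocks, by making all but one attribute in each block constant. They do not cover small blocks that the algorithm chooses after seeing the data.

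## References

[1] R. Curtin, B. Moseley, H. Q. Ngo, X. Nguyen, D. Olteanu and M. Schleich. Rk-means: Fast clustering for relational data. arXiv:1910.04939, 2019.

[2] H. Ding, Y. Liu, L. Huang and J. Li. K-means clustering with distributed dimensions. ICML, 2016.

[3] B. Moseley, K. Pruhs, A. Samadian and Y. Wang. Relational algorithms for k-means clustering. arXiv:2008.00358, 2020.

[4] J. Chen, Q. Yang, R. Huang and H. Ding. Coresets for relational data and the applications. arXiv:2210.04249, 2022.

[5] A. Esmailpour and S. Sintos. Improved approximation algorithms for relational clustering. arXiv:2409.18498, 2024.

[6] A. Esmailpour and S. Sintos. Faster relational algorithms using geometric data structures. arXiv:2603.11402, 2026.

[7] V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. arXiv:2202.12793, 2022.

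[8] J. Hu, L. Huang, J. Li and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[9] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. STOC, 2015. arXiv:1410.6801.

[10] S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian. Explainable k-means and k-medians clustering. ICML, 2020.

[11] K. Makarychev and L. Shan. Explainable k-means: Don't be greedy, plant bigger trees! STOC, 2022.

[12] M. G. Herold, D. Nanongkai, J. Spoerhase, N. Varma and Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

[13] T.-H. H. Chan, M. Dinitz and A. Gupta. Spanners with slack. ESA, 2006.

[14] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. Studia Mathematica 52, 1974.
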